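\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\s}{\mathfrak{l}}
\newcommand{\bmax}{\hat\beta}
\newcommand{\mwisl}{\textsc{Mwisl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tighter Conflict Graphs for Wireless Scheduling\\ with Non-Uniform Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph algorithms are convenient for scheduling wireless links, but interference is cumulative rather than pairwise. \emph{How much capacity is lost when the physical model is replaced by a conflict graph?} For links with individual rates, Halld\'orsson and Tonoyan bounded the loss by $O(\log\log\Delta)$, where $\Delta$ is the diversity of the effective link lengths.

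We work in their setting: unrestricted power control, SIR thresholds of at least $1$, and a doubling metric whose dimension bound $m$ is below the path loss exponent $\alpha$. For $n$ links with largest threshold $\bmax$, we reduce the loss to $O(\log^* N+\log\log\min\{N,\bmax\})$, where $N=\min\{n,\Delta\}$. If each threshold $\beta$ may be lowered to $\beta^{1-m/\alpha}$, which keeps a constant fraction of the Shannon rate, the loss is only $O(\log^* N)$. The graphs remain constant inductive independent. In $\mathbb{R}^m$, both bounds are worst-case optimal up to constant factors among all graphs on the links, even graphs tailored to the instance, and the exponent $1-m/\alpha$ cannot be increased.
\end{abstract}

\section{Introduction}

A wireless network must repeatedly decide which links transmit, at what power and at what rate. Its throughput is governed by the \emph{maximum weight independent set of links} (\mwisl) problem, which asks for a most valuable set of links that can be active together~\cite{TE92}. In the \emph{physical model}, a link succeeds when its signal exceeds the sum of all interfering signals by a given factor, its threshold. Such constraints involve many links at once, so the algorithmic theory of graphs does not apply to them directly.

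Halld\'orsson and Tonoyan~\cite{HT17} proposed a general remedy. They construct a \emph{refinement} of the physical model, that is, a graph on the links whose independent sets are all feasible. Its \emph{tightness} is the number of independent sets needed to cover a feasible set, and a wide range of scheduling problems can be solved in the graph at the cost of this factor. Their main theorem gives tightness $O(\log\log\Delta)$, where $\Delta$ measures the diversity of link lengths and thresholds. This bound is best possible as a function of $\Delta$ when thresholds must be met exactly~\cite{HT17,HT18}. Bounds in terms of the number $n$ of links are ruled out for natural adjacency rules that see only the two links concerned~\cite{HT15}.

We show that much tighter graphs nevertheless exist. First, the adjacency rule needs to know only the number $n$ for the tightness to become $O(\log\log n)$, however large $\Delta$ is. Second, the double logarithm is caused entirely by large thresholds. Third, it disappears when the links concede a constant fraction of their Shannon rates. What remains is an iterated logarithm.

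Our assumptions are those of~\cite{HT17}. Powers can be chosen freely, noise is neglected, thresholds are at least $1$, and the nodes lie in a doubling metric with dimension bound $m$ smaller than the path loss exponent $\alpha$. We do give up one feature of~\cite{HT17}: our powers depend on the set of active links, and so are not \emph{oblivious}. This is unavoidable, since oblivious powers can lose a factor $\Omega(n)$ even with uniform thresholds~\cite{FKRV09}.

\subparagraph*{Our Results}
Let $N=\min\{n,\Delta\}$, let $\bmax$ be the largest threshold, and let $\theta_0=1-m/\alpha$. Under the assumptions above we prove the following.
\begin{itemize}
\item There is a refinement of tightness $O(\log^*N+\log\log\min\{N,\bmax\})$. This is always $O(\log\log\min\{n,\Delta\})$.
\item If independent sets need only meet the thresholds $\beta_i^{\theta_0}$ in place of $\beta_i$, the tightness drops to $O(\log^*N)$. Consequently, a single graph describes the capacity region with Shannon rate control within a factor $O(\log^* n)$.
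\item Both graphs are explicit and constant inductive independent, so the graph algorithms used in~\cite{HT17} apply unchanged.
\item In $\mathbb{R}^m$, both bounds are worst-case optimal among \emph{all} graphs on the links. The double logarithm returns as soon as $\theta_0$ is replaced by a larger constant.
\end{itemize}
We also show that the first result needs $\alpha>m$. In $\mathbb{R}^m$ with $1\le\alpha\le m$, there are instances on which every refinement has tightness $\Omega(\log n/\log\log n)$.

\subparagraph*{Related work}
The physical model with geometric path loss goes back to Gupta and Kumar~\cite{GK00}, and its worst-case study to Moscibroda and Wattenhofer~\cite{MW06}. Kesselheim gave a constant-factor approximation for unweighted {\mwisl} with power control, first for uniform thresholds~\cite{K11} and then for individual ones~\cite{K12}. The second paper also gives an $O(\log n)$-approximation with rate control. We use his sufficient condition for feasibility, together with his power assignment.

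Conflict graphs of tightness $O(\log^*\Delta)$ for a uniform constant threshold were found in~\cite{HT15}. The $O(\log\log\Delta)$ bound for individual thresholds is from~\cite{HT17}, and~\cite{HT18} treats both results in extended form. These three papers are the closest to ours, and we borrow several things from them. Our graphs belong to the family $\cG_f$ of~\cite{HT17}. The polylogarithmic factor in our function $f$, and the method of bounding tightness by iterating $f$, come from~\cite{HT15}. The new ingredients of the upper bound are two truncations of $f$ and the interference estimate that justifies them. That estimate counts the interfering links in two ways, one of which uses the physical length of the link and produces the exponent $\theta_0$.

The earlier lower bounds on tightness concern graphs defined by a scale-free predicate on pairs of links. Ours place no condition on how the graph is obtained. One of our three instances is built recursively from geometrically scaled copies, and resembles in shape a construction used for a different problem in~\cite{HTagg}.

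\subparagraph*{Paper Organization}
Sec.~\ref{S:method} recalls the refinement method and adds rate loss to it, and Sec.~\ref{S:model} fixes the model. Sec.~\ref{S:graphs} contains the main theorem and the matching lower bounds. Secs.~\ref{S:fixed} and~\ref{S:rate} give the consequences for fixed rates and for rate control. The appendix proves the auxiliary lemmas and constructs the hard instances.

\section{Approximation Method}\label{S:method}

Each link $i$ of a finite set $L$ has a threshold $\beta_i\ge1$, and a subset of $L$ is \emph{feasible} if all its thresholds can be met at once. For $\theta\in(0,1]$, call a subset \emph{$\theta$-feasible} if it is feasible when every $\beta_i$ is replaced by $\beta_i^\theta$. This replacement keeps at least a $\theta$ fraction of the Shannon rate, because
\begin{equation}\label{E:rate}
\log(1+\beta^\theta)\ge\theta\log(1+\beta).
\end{equation}
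We judge a graph $\cG$ on $L$ by three properties. For $\theta=1$ they are the ones introduced in~\cite{HT17}.

\textbf{Refinement.} The graph is a \emph{$\theta$-refinement} if all its independent sets are $\theta$-feasible. A \emph{refinement} is a $1$-refinement. A $\theta$-refinement is also a $\theta'$-refinement for every $\theta'\le\theta$.

\textbf{Tightness.} This is the least $k$ such that every feasible set is a union of at most $k$ independent sets. Feasibility here always refers to the original thresholds.

\textbf{Computability.} Given a linear order of the vertices, the \emph{post-neighbors} of a vertex are its neighbors that come later. The graph is \emph{$c$-simplicial} if, in some order, the post-neighbors of each vertex can be covered by $c$ cliques. It is then also \emph{$c$-inductive independent}: no vertex has more than $c$ pairwise non-adjacent post-neighbors. Vertex coloring and maximum weight independent set have $c$-approximation algorithms in such graphs~\cite{AADK02,YB12}.

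\section{Model}\label{S:model}

Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space with distance $d$. We write $d_{ij}=d(s_i,r_j)$ and $l_i=d(s_i,r_i)>0$. The path loss exponent is a constant $\alpha\ge1$.

\textbf{Effective Length.} The \emph{effective length} of link $i$ is $\s_i=\beta_i^{1/\alpha}l_i\ge l_i$. A set $S$ is feasible if there are powers $P:S\to(0,\infty)$ that give every $i\in S$ a signal-to-interference ratio (SIR) of at least $\beta_i$, that is,
\begin{equation}\label{E:sir}
\frac{P(i)}{\s_i^\alpha}\ \ge\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}\qquad\text{for all }i\in S.
\end{equation}
A term with a zero denominator counts as infinite. We let $\prec$ be a linear order of $L$ by non-decreasing effective length.

\textbf{Parameters.} Let $\Delta=\max_{i,j}\s_i/\s_j$ and $\bmax=\max_i\beta_i$. From now on, $n$ denotes the number of distinct senders in $L$. Thus $n\le|L|$, and copies of one link at different rates count only once. Let $N=\min\{n,\Delta\}$. Logarithms are binary, $\log\log x$ stands for $\log\log\max\{x,4\}$, and $\log^*x$ is taken to be at least $1$.

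\textbf{Metrics.} We assume that there are constants $C\ge1$ and $0<m<\alpha$ such that, for all $0<r\le R$,
\begin{equation}\label{E:pack}
\text{a ball of radius $R$ contains at most $C(R/r)^m$ points of mutual distance at least $r$.}
\end{equation}
Every metric of doubling dimension less than $\alpha$ has this property, and $\mathbb{R}^m$ has it with $m$ equal to the dimension. We put $\theta_0=1-m/\alpha$. The constants hidden in our upper bounds depend only on $\alpha$, $m$ and $C$.

We turn counting bounds into interference bounds as follows. Let $0<\kappa<\alpha$ be a constant. Suppose that the numbers $v_j$ are all at least $v>0$, and that at most $KV^\kappa$ of them are at most $V$, for every $V\ge v$. Grouping them dyadically gives
\begin{equation}\label{E:sum}
\sum_j v_j^{-\alpha}\le\sum_{h\ge0}K(2^{h+1}v)^\kappa(2^hv)^{-\alpha}=O(Kv^{\kappa-\alpha}).
\end{equation}

\section{Conflict Graphs for the Physical Model}\label{S:graphs}

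This section proves the main theorem. We define the graphs, establish the three properties in turn, and then show that the bounds cannot be improved.

\begin{theorem}\label{T:main}
Let $L$ be a set of links with thresholds at least $1$, in a metric that satisfies~\eqref{E:pack} with $m<\alpha$. There are explicit $O(1)$-simplicial graphs $\cG_1(L)$ and $\cG_{\theta_0}(L)$ such that
\begin{enumerate}
\item[(a)] $\cG_1(L)$ is a refinement of tightness $O(\log^*N+\log\log\min\{N,\bmax\})$;
\item[(b)] $\cG_{\theta_0}(L)$ is a $\theta_0$-refinement of tightness $O(\log^*N)$.
\end{enumerate}
\end{theorem}

\subparagraph*{Conflict Graphs}
For distinct links $i,j$, define the symmetric quantities
\[
\rho_{ij}=\frac{d_{ij}d_{ji}}{\s_i\s_j},\qquad
x_{ij}=\frac{\max\{\s_i,\s_j\}}{\min\{\s_i,\s_j\}},\qquad
z_{ij}=\frac{\min\{d_{ij},d_{ji}\}}{\min\{\s_i,\s_j\}}.
\]
Fix $\theta\in\{\theta_0,1\}$, and set
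\[
p=\frac{4}{\alpha-m},\qquad \delta=\frac{m}{2\alpha-m}<1,\qquad B=\bmax^{(\theta-\theta_0)/(\alpha-m)}.
\]
Thus $B=1$ if $\theta=\theta_0$, and $B=\bmax^{O(1)}$ if $\theta=1$. Let $\gamma\ge80$ be a constant, to be fixed in Thm.~\ref{T:refine}.

\begin{definition}
Links $i,j$ are adjacent in $\cG_\theta(L)$ if $\rho_{ij}\le f(x_{ij})$, where
\[
f(x)=\gamma\cdot\min\Bigl\{\,n^{2/\alpha},\ (\log 2x)^p\cdot\min\{x^\delta,B\}\Bigr\},\qquad x\ge1.
\]
\end{definition}

The function $f$ is non-decreasing and at least $\gamma$. It varies with $n$ and $B$, whereas the constants in the general theorems of~\cite{HT17} depend on $f$. We therefore prove all three properties directly.

We need two lemmas, both proved in Appendix~\ref{A:lemmas}. The first relates the three quantities above.

\begin{lemma}\label{L:pair}
Let $j\prec i$. Then $z_{ij}\le\sqrt{x_{ij}\rho_{ij}}$. If $\rho_{ij}\ge8$, then also
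\[
d(s_i,s_j)\ge\s_j,\qquad d(r_i,r_j)\ge\s_j,\qquad \sqrt{\rho_{ij}/2}\ \le\ z_{ij}\ \le\ 3\beta_i^{1/\alpha}\rho_{ij}.
\]
\end{lemma}

The second gives a necessary and a sufficient condition for feasibility. Part (a) is elementary; compare~\cite{HT15}. Part (b) is due to Kesselheim~\cite[Thm.~1]{K12}, who states it for the order $\prec$. We need it for an arbitrary order, so the appendix repeats his argument.

\begin{lemma}\label{L:feas}
Let $S$ be a set of links with thresholds at least $1$, in any metric, and let $\eta=3^{-\alpha}/16$.
\begin{enumerate}
\item[(a)] If $S$ is feasible, then $\sum_{j\in S\setminus\{i\}}\rho_{ij}^{-\alpha}\le1$ for all $i\in S$.
\item[(b)] $S$ is feasible if it has a linear order $<$ such that, for all $i\in S$,
\[
\sum_{j<i}\Bigl(\rho_{ij}^{-\alpha}+(\s_j/d_{ij})^\alpha+(\s_j/d_{ji})^\alpha\Bigr)\le\eta .
\]
\end{enumerate}
\end{lemma}

\subparagraph*{Refinement}
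We first show that the two truncations in $f$ leave enough edges in the graph.

\begin{theorem}\label{T:refine}
If $\gamma$ is large enough in terms of $\alpha$, $m$ and $C$, then every independent set of $\cG_\theta(L)$ is $\theta$-feasible.
\end{theorem}

\begin{proof}
The hidden constants in this proof do not depend on $\gamma$. Let $S$ be independent. Every pair in $S$ has $\rho>\gamma\ge8$, so all of Lemma~\ref{L:pair} applies to it. In particular, the senders of $S$ are distinct and $|S|\le n$.

Lowering the thresholds multiplies each $\s_j^\alpha$ by $\beta_j^{\theta-1}\le1$. We apply Lemma~\ref{L:feas}(b) to the lowered thresholds, keeping the original order $\prec$. With $\rho$ and $z$ still referring to the original thresholds, it suffices to show for each $i\in S$ that
\[
\sum_{j\in S,\ j\prec i}w_j\le\eta,\qquad\text{where }w_j=\beta_i^{\theta-1}\rho_{ij}^{-\alpha}+2z_{ij}^{-\alpha}.
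\]

Lemma~\ref{L:pair} gives $w_j\le3(2/\rho_{ij})^{\alpha/2}$. Hence each link with $\rho_{ij}>\gamma n^{2/\alpha}$ contributes at most $3(2/\gamma)^{\alpha/2}/n$, and together these links contribute $O(\gamma^{-\alpha/2})$.

Divide the remaining links $j\prec i$ of $S$ into classes $S_a=\{j:2^a\le x_{ij}<2^{a+1}\}$, $a\ge0$. Put $\gamma_a=\gamma(a+1)^p$. A link $j\in S_a$ satisfies $f(x_{ij})<\rho_{ij}\le\gamma n^{2/\alpha}$, so the outer minimum in $f(x_{ij})$ is attained by its second argument. Therefore
\[
\rho_{ij}>F_a:=\gamma_a\min\{2^{a\delta},B\}\qquad\text{and}\qquad z_{ij}\ge\sqrt{\gamma_a/2}.
\]

Let $y=2^{-a}\s_i$. The effective lengths in $S_a$ lie in $(y/2,y]$. By Lemma~\ref{L:pair}, the senders of $S_a$ have mutual distance at least $y/2$, and so do the receivers. If $z_{ij}\le Z$, then $r_j$ is within distance $Zy$ of $s_i$, or $s_j$ is within distance $Zy$ of $r_i$. By~\eqref{E:pack},
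\begin{equation}\label{E:count}
|\{j\in S_a:z_{ij}\le Z\}|\le2C(2Z)^m\qquad\text{for all }Z\ge1 .
\end{equation}
Now~\eqref{E:sum} yields $\sum_{j\in S_a}z_{ij}^{-\alpha}=O(\gamma_a^{(m-\alpha)/2})$.

For the other term of $w_j$, combine~\eqref{E:count} with the two upper bounds on $z_{ij}$ in Lemma~\ref{L:pair}. For all $V\ge1$, we obtain
\[
|\{j\in S_a:\rho_{ij}\le V\}|=O\Bigl(\min\bigl\{2^{am/2}V^{m/2},\ \beta_i^{m/\alpha}V^m\bigr\}\Bigr).
\]
If $2^{a\delta}\le B$, we use the first count in~\eqref{E:sum}. Since $\delta(\alpha-m/2)=m/2$, it gives
\[
\beta_i^{\theta-1}\sum_{j\in S_a}\rho_{ij}^{-\alpha}=O\bigl(2^{am/2}F_a^{m/2-\alpha}\bigr)=O\bigl(\gamma_a^{m/2-\alpha}\bigr).
\]
If $2^{a\delta}>B$, we use the second count. Since $\beta_i^{\theta-1+m/\alpha}=\beta_i^{\theta-\theta_0}\le B^{\alpha-m}$, it gives
\[
\beta_i^{\theta-1}\sum_{j\in S_a}\rho_{ij}^{-\alpha}=O\bigl(\beta_i^{\theta-\theta_0}(\gamma_aB)^{m-\alpha}\bigr)=O\bigl(\gamma_a^{m-\alpha}\bigr).
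\]
In both cases,
\[
\sum_{j\in S_a}w_j=O\bigl(\gamma_a^{(m-\alpha)/2}\bigr)=O\bigl(\gamma^{(m-\alpha)/2}(a+1)^{-2}\bigr).
\]
The sum of all $w_j$ is thus $O(\gamma^{(m-\alpha)/2})$, which is at most $\eta$ for large $\gamma$.
\end{proof}

\subparagraph*{Tightness}
Fix $\gamma$ as in Thm.~\ref{T:refine}. Let $\psi(x)=(\log2x)^px^\delta$ and $\mu=(1+\delta)/2<1$. There is a constant $x_0\ge2$, independent of $n$ and $B$, such that
\begin{equation}\label{E:x0}
f(x)\le\gamma\psi(x)\le x^\mu\qquad\text{for all }x\ge x_0 .
\end{equation}
Post-neighbors are taken with respect to $\prec$. Call a post-neighbor $j$ of $i$ \emph{short} if $x_{ij}<x_0$, and \emph{long} otherwise. The next lemma takes the place of Lemmas~1 and~2 of~\cite{HT17}. It is also proved in Appendix~\ref{A:lemmas}.

\begin{lemma}\label{L:nbr}
Let $i\in L$.
\begin{enumerate}
\item[(a)] The short post-neighbors of $i$ can be divided into $O(1)$ groups so that $\rho_{jk}<8$ for any two links $j,k$ in the same group.
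\item[(b)] If $j\prec k$ are long post-neighbors of $i$, then $\rho_{jk}\le40+f(x_{ik})/x_{ij}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{T:tight}
Every feasible set is a union of $O(\log^*N+\log\log\min\{N,B\})$ independent sets of $\cG_\theta(L)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L:feas}(a), a link $i$ of a feasible set has $\rho_{ij}<80$ for at most $80^\alpha$ other links $j$ of that set. Greedy coloring therefore splits the set into $O(1)$ parts in which every pair has $\rho\ge80$. Let $S$ be one of the parts. We color $S$ greedily in decreasing order, so it suffices to bound the number of post-neighbors in $S$ of a link $i\in S$. By Lemma~\ref{L:nbr}(a), only $O(1)$ of them are short.

List the long ones in decreasing order, and let $y_1\ge y_2\ge\dots\ge y_q\ge x_0$ be their ratios $x_{ij}$. Applied to consecutive links of the list, Lemma~\ref{L:nbr}(b) gives $80\le40+f(y_a)/y_{a+1}$. Hence
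\[
y_{a+1}\le f(y_a)\qquad\text{for }1\le a<q .
\]
In particular, every term after the first is at most $Y:=\min\{\Delta,\gamma n^{2/\alpha}\}\le\gamma N^2$.

Let $\phi(y)=(\log2y)^{2p}$, and let $x_1\ge2$ be a constant such that $\phi(\phi(y))\le\log y$ for all $y\ge x_1$. Put $X=\max\{x_1,(\gamma B)^2\}$. If $y_{a+1}>X$, then
\[
y_{a+1}\le\gamma B(\log2y_a)^p\le\sqrt{y_{a+1}}\,(\log2y_a)^p,
\]
and so $y_{a+1}\le\phi(y_a)$. It follows that $y_{a+2}\le\log y_a$ whenever $y_{a+2}>X$. Since $y_2\le Y$, only $O(\log^*Y)$ terms exceed $X$.

The other terms, except possibly $y_1$, lie in $[2,\min\{Y,X\}]$. By~\eqref{E:x0}, $\log y_{a+1}\le\mu\log y_a$, so there are $O(\log\log\min\{Y,X\})$ of them. Altogether, $q=O(\log^*N+\log\log\min\{N,B\})$.
\end{proof}

\subparagraph*{Computability}
The same lemma bounds the number of cliques needed to cover the post-neighbors of a link.

\begin{theorem}\label{T:simplicial}
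The graph $\cG_\theta(L)$ is $O(1)$-simplicial with respect to $\prec$.
\end{theorem}

\begin{proof}
Each group in Lemma~\ref{L:nbr}(a) is a clique, since $f\ge80$. We show that the long post-neighbors of $i$ form one more clique. For $x,y\ge1$ we have $\log2xy\le(\log2x)(\log2y)$ and $\min\{(xy)^\delta,B\}\le x^\delta\min\{y^\delta,B\}$. As $\psi\ge1$, this implies $f(xy)\le\psi(x)f(y)$.

Let $j\prec k$ be long post-neighbors of $i$. Then $x_{ik}=x_{ij}x_{jk}$, and $\psi(x_{ij})\le x_{ij}/2$ by~\eqref{E:x0}. Lemma~\ref{L:nbr}(b) gives
\[
\rho_{jk}\le40+\tfrac12f(x_{jk})\le f(x_{jk}),
\]
so $j$ and $k$ are adjacent.
\end{proof}

Thm.~\ref{T:main} follows from Thms.~\ref{T:refine}--\ref{T:simplicial} by substituting the two values of $B$.

\subparagraph*{Optimality among All Graphs}
The graphs in the next theorem may depend on the whole instance in any way, and need not have any computability property. Part (c) is the only result in the paper that concerns $\alpha\le m$.

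\begin{theorem}\label{T:lower}
Fix an integer $m\ge1$ and constants $\alpha\ge1$ and $\theta\in(0,1]$. In each of the following cases, and for every large $X$, there is a set $L$ of links in $\mathbb{R}^m$ with $|L|\le X$ and $\Delta\le X$ that has the stated property.
\begin{enumerate}
\item[(a)] For any constant $\beta\ge1$: all thresholds equal $\beta$, and every $\theta$-refinement has tightness $\Omega(\log^*X)$.
\item[(b)] For $\alpha>m$ and $\theta>\theta_0$: we have $\bmax\le X$, and every $\theta$-refinement has tightness $\Omega(\log\log X)$.
\item[(c)] For $\alpha\le m$: every refinement has tightness $\Omega(\log X/\log\log X)$.
\end{enumerate}
\end{theorem}

Let $\alpha>m$, and consider the instances in $\mathbb{R}^m$ whose parameters are at most given values $n$, $\Delta$ and $\bmax$. Use (a) with $\beta=1$ and $X=N$, and use (b) with $X=\min\{N,\bmax\}$. Together with Thm.~\ref{T:main}, this determines the best tightness that $\theta$-refinements can guarantee on these instances, for every fixed $\theta$. It is
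\[
\Theta(\log^*N)\quad\text{if }\theta\le\theta_0,\qquad\qquad
\Theta(\log^*N+\log\log\min\{N,\bmax\})\quad\text{if }\theta>\theta_0 .
\]

We cannot force a particular feasible pair to be an edge of an arbitrary graph. Instead, we force most pairs of a certain kind to be edges, and then find a feasible clique at random. A \emph{$t$-tree} is a set of links arranged as a rooted tree with levels $1,\dots,t$. The root is on level $t$, the leaves are on level $1$, and links on the same level have equally many children. Let $D_g(i)$ be the set of descendants of $i$ on level $g$.

\begin{lemma}\label{L:tree}
Let $L$ be a $t$-tree, $t\ge2$, with the following properties.
\begin{enumerate}
\item[(i)] Every root-to-leaf path is feasible.
\item[(ii)] For every link $i$ and every level $g$ below it, there is an integer $q\ge1$ such that $D_g(i)$ is a union of $q$ feasible sets and
\[
(\beta_i\beta_j)^{\theta}\Bigl(\frac{l_il_j}{d_{ij}d_{ji}}\Bigr)^{\alpha}\ge\frac{qt^3}{|D_g(i)|}\qquad\text{for all }j\in D_g(i).
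\]
\end{enumerate}
Then every $\theta$-refinement on $L$ has tightness at least $t$.
\end{lemma}

\begin{proof}
Suppose that some $\theta$-refinement has tightness $k<t$. Fix $i$ and $g$. The non-neighbors of $i$ in $D_g(i)$ can be partitioned into at most $qk$ independent sets. If $U$ is one of these, then $U\cup\{i\}$ is independent, and hence $\theta$-feasible. Apply Lemma~\ref{L:feas}(a) to it with the lowered thresholds. By (ii), this gives $|U|\le|D_g(i)|/(qt^3)$. Thus less than a $1/t^2$ fraction of $D_g(i)$ is non-adjacent to $i$.

Choose a root-to-leaf path uniformly at random. Given that it passes through $i$, its link on level $g$ is uniform in $D_g(i)$. The expected number of non-adjacent pairs on the path is therefore less than $\binom t2/t^2<1$. So some path is a clique of size $t$. It is feasible by (i), which contradicts $k<t$.
\end{proof}

Appendix~\ref{A:lower} constructs such trees for the three parts of Thm.~\ref{T:lower}.

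\section{Fixed-Rate Scheduling}\label{S:fixed}

By~\cite[Thm.~5]{HT17}, a $c$-approximation for a \emph{refinable} problem in a $k$-tight refinement is a $ck$-approximation in the physical model. Sec.~5 of that paper shows that the problems below are refinable, and lists constant-factor algorithms for them in constant inductive independent graphs. We run these algorithms on $\cG_1(L)$. The powers for each selected set come from the recursion in the proof of Lemma~\ref{L:feas}(b).

\begin{corollary}
Under the assumptions of Thm.~\ref{T:main}, the following problems can be approximated within a factor
\[
O(\log^*N+\log\log\min\{N,\bmax\})=O(\log\log n):
\]
{\mwisl}, multi-channel selection, TDMA scheduling, fractional scheduling, and joint routing and scheduling with unit utilities.
\end{corollary}

Thm.~\ref{T:lower} limits what the tightness of a conflict graph can offer for these problems. It does not limit algorithms that work with the physical model directly.

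\section{Scheduling with Rate Control}\label{S:rate}

As in~\cite{HT17}, we model rate control by copies of each link with different thresholds. Two copies of one link have $\rho\le1$, so they are adjacent in both of our graphs. Adding copies does not change $n$.

\subparagraph*{General Utilities}
Suppose that each link comes with a list of thresholds, all at least $1$, and a non-negative utility for each. Make one copy per entry of the list, with the utility as its weight. By Thm.~\ref{T:main}(a), a constant-factor approximation of the maximum weight independent set in $\cG_1$ is an $O(\log\log n)$-approximation of the best total utility. This ratio does not depend on the lengths, thresholds or utilities.

\subparagraph*{Shannon Rates}
Now let link $i$ choose any threshold $\beta_i$ in a given interval $[1,\bar\beta_i]$, and obtain the rate $\log(1+\beta_i)$. Choosing a set of links, with thresholds that make it feasible, gives a rate vector in which the other links have rate $0$. The \emph{capacity region} $\cR$ consists of the non-negative vectors dominated by convex combinations of such rate vectors.

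For every link $i$ and every integer $a\ge0$ with $2^{2^a}-1\le\bar\beta_i$, make a copy of $i$ with threshold $2^{2^a}-1$ and \emph{nominal rate} $2^a$. This gives $O(\log\log\bar\beta_i)$ copies of link $i$. Let $L'$ be the set of all copies. Each independent set of $\cG=\cG_{\theta_0}(L')$ defines a vector of nominal rates on the original links. Let $\cR_\cG$ consist of the non-negative vectors dominated by convex combinations of these vectors.

\begin{theorem}\label{T:region}
In a metric that satisfies~\eqref{E:pack} with $m<\alpha$,
\[
\theta_0\cdot\cR_\cG\ \subseteq\ \cR\ \subseteq\ O(\log^*n)\cdot\cR_\cG .
\]
\end{theorem}

\begin{proof}
By Thm.~\ref{T:main}(b), an independent set is feasible once each of its thresholds $\beta$ is replaced by $\beta^{\theta_0}$. The new thresholds lie in the permitted intervals. By~\eqref{E:rate}, they give at least a $\theta_0$ fraction of the nominal rates. This proves the first inclusion.

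For the second, take a feasible choice of links and thresholds. Its nonzero rates are at least $1$, so we can round them down to nominal rates and lose at most a factor $2$. The result is a feasible subset of $L'$, which can be partitioned into $k=O(\log^*n)$ independent sets. The original rate vector is dominated by $2k$ times the average of their nominal vectors.
\end{proof}

In particular, a constant-factor approximation of the maximum weight independent set in $\cG$ maximizes any non-negatively weighted sum of Shannon rates within a factor $O(\log^*n)$.

\appendix

\section{Omitted Proofs: Lemmas for Thm.~\ref{T:main}}\label{A:lemmas}

We repeatedly use the following consequence of the triangle inequality, valid for any links $i,j,k$, distinct or not:
\begin{equation}\label{E:tri}
d_{ki}\le d_{kj}+l_j+d_{ji}.
\end{equation}
The triangle inequality also gives $|d_{ij}-d_{ji}|\le l_i+l_j$.

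\begin{proof}[Proof of Lemma~\ref{L:pair}]
Let $u=\min\{d_{ij},d_{ji}\}$ and $U=\max\{d_{ij},d_{ji}\}$, and drop the subscripts of $\rho$, $x$ and $z$. We have $\rho=zU/\s_i$ and $u\le U\le u+2\s_i$. Since $u/\s_i=z/x\le z$, this gives
\[
z^2/x\le\rho\le z(z+2).
\]
The left inequality is the first claim.

Now let $\rho\ge8$. The right inequality gives $z\ge2$, and then $\rho\le2z^2$. Both $d(s_i,s_j)$ and $d(r_i,r_j)$ are at least $u-l_j\ge\s_j$. Finally, $l_i\le d_{ij}+l_j+d_{ji}\le3U$, so $\rho\ge zl_i/(3\s_i)=z/(3\beta_i^{1/\alpha})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:feas}]
(a) For $j\ne i$, condition~\eqref{E:sir} at $j$ gives $P(j)\ge P(i)\s_j^\alpha/d_{ij}^\alpha$. Substitute these bounds into the condition at $i$, and cancel $P(i)$.

(b) Write $I_i^+=\sum_{k>i}P(k)/d_{ki}^\alpha$ and $I_i^-=\sum_{j<i}P(j)/d_{ji}^\alpha$. Going from the last link to the first, set
\[
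P(i)=2\s_i^\alpha(1+I_i^+).
\]
Fix $i$. Expanding each $P(j)$ in $I_i^-$ gives
\[
I_i^-=2\sum_{j<i}\Bigl(\frac{\s_j}{d_{ji}}\Bigr)^\alpha+2\sum_{k\in S}P(k)\sum_{j<i,\ j<k}\Bigl(\frac{\s_j}{d_{kj}d_{ji}}\Bigr)^\alpha .
\]
The first sum is at most $\eta$. For $k=i$, the inner sum is at most $\eta/\s_i^\alpha$.

Let $k\ne i$. The hypothesis implies $l_j\le\s_j\le d_{ji}$ for $j<i$, so~\eqref{E:tri} gives $d_{ki}\le3\max\{d_{kj},d_{ji}\}$. By the hypothesis at $k$ and at $i$, the inner sum is at most
\[
\frac{3^\alpha}{d_{ki}^\alpha}\sum_{j<i,\ j<k}\Bigl((\s_j/d_{kj})^\alpha+(\s_j/d_{ji})^\alpha\Bigr)\le\frac{2\cdot3^\alpha\eta}{d_{ki}^\alpha}=\frac1{8d_{ki}^\alpha}.
\]
Combining the three bounds, and using $\eta\le1/16$,
\[
I_i^-\le2\eta+4\eta(1+I_i^+)+\tfrac14(I_i^-+I_i^+)\le\tfrac14I_i^-+\tfrac58(1+I_i^+).
\]
Hence $I_i^-\le1+I_i^+$, and $I_i^-+I_i^+\le2(1+I_i^+)=P(i)/\s_i^\alpha$, as required.
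\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:nbr}]
(a) By Lemma~\ref{L:pair} and~\eqref{E:x0}, a short post-neighbor $j$ has $z_{ij}\le\sqrt{x_0f(x_0)}\le x_0$. Thus $r_j$ is within distance $x_0\s_i$ of $s_i$, or $s_j$ is within distance $x_0\s_i$ of $r_i$.

Among the receivers of the links of the first kind, choose a maximal set of points of mutual distance at least $\s_i/2$. By~\eqref{E:pack}, it has at most $C(2x_0)^m$ points. Assign each link of the first kind to a chosen point at distance less than $\s_i/2$ from its receiver. Two links $j,k$ assigned to the same point satisfy $d(r_j,r_k)<\s_i\le\min\{\s_j,\s_k\}$, so $\rho_{jk}<8$ by Lemma~\ref{L:pair}. The remaining links are grouped in the same way, using their senders.

(b) By~\eqref{E:x0}, $\rho_{ij}\le f(x_{ij})\le x_{ij}$, which says that $d_{ij}d_{ji}\le\s_j^2$. So the smaller of $d_{ij},d_{ji}$ is at most $\s_j$, and both are at most $3\s_j$. Likewise $d_{ik},d_{ki}\le3\s_k$. By~\eqref{E:tri},
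\[
d_{jk}\le d_{ji}+l_i+d_{ik}\le d_{ik}+4\s_j,\qquad d_{kj}\le d_{ki}+l_i+d_{ij}\le d_{ki}+4\s_j .
\]
Multiplying gives $d_{jk}d_{kj}\le d_{ik}d_{ki}+24\s_j\s_k+16\s_j^2$. After division by $\s_j\s_k$, we obtain $\rho_{jk}\le\rho_{ik}/x_{ij}+40$. Since $\rho_{ik}\le f(x_{ik})$, the claim follows.
\end{proof}

\section{Omitted Proofs: The Proof of Theorem~\ref{T:lower}}\label{A:lower}

For each part we build a $t$-tree that satisfies Lemma~\ref{L:tree}, and take $t$ as large as the bound $X$ allows. Besides Lemma~\ref{L:feas}(b), we use a simpler test for feasibility. Substituting $P(j)=\s_j^{\alpha/2}$ into~\eqref{E:sir} shows that $S$ is feasible if
\begin{equation}\label{E:mean}
\sum_{k\in S\setminus\{j\}}\Bigl(\frac{\sqrt{\s_j\s_k}}{d_{kj}}\Bigr)^\alpha\le1\qquad\text{for all }j\in S .
\end{equation}
All the ratios involved are invariant under translation and scaling. A bound on such a ratio, proved for the root of a subtree and its descendants, therefore holds in every copy of that subtree.

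\subsection{Part (a): Constant Thresholds}

The links lie on a line, and all have threshold $\beta$. Let $\lambda=\lceil4\beta^2t/\eta\rceil$. We build $h$-trees $T_h$ inside $[0,1]$, together with integers $K_h\ge\lambda$, such that $T_h$ has at most $K_h$ links and all its lengths are at least $1/K_h$. The tree $T_1$ is a single link of length $1$, and $K_1=\lambda$.

Given $T_h$, put
\[
K=K_h,\qquad \Lambda=4K^2,\qquad M=\lceil t^3(4\lambda K)^\alpha\rceil .
\]
For $a=1,\dots,M$, place a copy of $T_h$, scaled by $\Lambda^a$, in the interval $[\lambda\Lambda^a,(\lambda+1)\Lambda^a]$. The roots of these copies are the children of a new root $i$, with $r_i=0$ and $s_i=-2\lambda\Lambda^M$. To obtain $T_{h+1}$, scale the result by $1/(4\lambda\Lambda^M)$ and translate it into $[0,1]$. We may take $K_{h+1}=4\lambda\Lambda^MK$.

Since $K\ge\lambda\ge t$, we have $\log K_{h+1}\le K_h^{O(1)}$. Hence $\log^*K_t=O(t)$. Both $|T_t|$ and $\Delta$ are at most $K_t$, so we can take $t=\Omega(\log^*X)$.

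We verify the conditions in the coordinates used before the rescaling. A link $j$ of copy $a$ satisfies
\[
\Lambda^a/K\le l_j\le\Lambda^a,\qquad \lambda\Lambda^a\le d_{ji}\le2\lambda\Lambda^a,\qquad l_i\le d_{ij}\le2l_i .
\]
Consequently,
\[
\frac1{4\lambda K}\le\frac{l_il_j}{d_{ij}d_{ji}}\le\frac1\lambda,\qquad \frac{l_j}{d_{ji}}\le\frac1\lambda,\qquad\frac{l_j}{d_{ij}}\le\frac1\lambda .
\]
Order a root-to-leaf path by level. The sum in Lemma~\ref{L:feas}(b) is at most $3t\beta^2/\lambda\le\eta$, so (i) holds. The inequality in (ii) holds with $q=1$, because $|D_g(i)|\ge M\ge t^3(4\lambda K)^\alpha$.

It remains to show that each level of $T_t$ is feasible. Two links $j,k$ on the same level lie in different copies $a,a'$ below their lowest common ancestor. In the coordinates and parameters of that ancestor, $d_{kj}\ge\frac\lambda2\Lambda^{\max\{a,a'\}}$. Hence
\[
\frac{\sqrt{l_jl_k}}{d_{kj}}\le\frac2\lambda(2K)^{-|a-a'|}\le1 .
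\]
Fix $j$ and one of its ancestors. Each copy has at most $K$ links, so the links $k$ for which this ancestor is the lowest common one contribute at most
\[
\beta\cdot\frac2\lambda\cdot2\sum_{b\ge1}K(2K)^{-b}\le\frac{4\beta}\lambda
\]
to~\eqref{E:mean}. There are fewer than $t$ ancestors, so the total is at most $4\beta t/\lambda\le1$. \qed

\subsection{Part (b): Large Thresholds}

Let $\sigma=\alpha(\theta-\theta_0)=m-\alpha(1-\theta)>0$. Let $\lambda=\lambda_0t$, where $\lambda_0\ge3$ is a large integer constant. We build $h$-trees $T_h$ in $\mathbb{R}^m$ with three properties: all lengths are at least $1$, all links on level $g$ have the same effective length $E_g$, and $T_h$ lies within distance $E_h$ of the origin. The tree $T_1$ is a single link with threshold $1$ and length $E_1=\lambda$, whose receiver is the origin.

Given $T_h$, put $E=E_h$ and $M=E^c$. Here $c$ is an integer constant, large enough that
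\begin{equation}\label{E:M}
M\ge4\sqrt m\,\lambda\qquad\text{and}\qquad M^\sigma\ge t^3(16m\lambda^2E)^\alpha .
\end{equation}
Such a $c$ can be chosen independently of $t$ and $h$, because $E\ge\lambda\ge t\ge2$. For each $v\in\{M+1,\dots,2M\}^m$, take a copy of $T_h$ translated by $\lambda Ev$. The new root $i$ has
\[
r_i=0,\qquad s_i=(-ME,0,\dots,0),\qquad\beta_i=M^\alpha,
\]
so that $E_{h+1}=M^2E$. Every distance between a node of $i$ and a node of a copy lies in $[\lambda ME,\ 4\sqrt m\,\lambda ME]$. By~\eqref{E:M}, the resulting tree $T_{h+1}$ lies within distance $E_{h+1}$ of the origin.

We have $E_{h+1}=E_h^{2c+1}$, so $\log\log E_t=O(t)$. Moreover $\Delta\le E_t$, $\bmax\le E_t^\alpha$ and, by induction, $|T_t|\le E_t^m$. We can therefore take $t=\Omega(\log\log X)$.

A descendant $j$ of $i$ satisfies $\sqrt{\s_i\s_j}\le ME$. On a root-to-leaf path, every term of~\eqref{E:mean} is thus at most $1/\lambda\le1/t$. This proves (i).

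Two links on level $g$ lie in different copies of some $T_h$ with $h\ge g$, below their lowest common ancestor. So the nodes of one are at distance at least $(\lambda-2)E_g$ from the nodes of the other. By~\eqref{E:pack} and~\eqref{E:sum}, the sum in~\eqref{E:mean} over a level is $O((\lambda-2)^{-\alpha})$. This is at most $1$ when $\lambda_0$ is large, so each level is feasible and we take $q=1$.

Finally, every descendant $j$ of $i$ has $\beta_j^\theta l_j^\alpha\ge1$. By~\eqref{E:M} and $|D_g(i)|\ge M^m$,
\[
(\beta_i\beta_j)^\theta\Bigl(\frac{l_il_j}{d_{ij}d_{ji}}\Bigr)^\alpha
\ge\frac{M^{\alpha\theta}(ME)^\alpha}{(16m\lambda^2M^2E^2)^\alpha}
=\frac{M^{\sigma-m}}{(16m\lambda^2E)^\alpha}\ge\frac{t^3}{|D_g(i)|}.
\]
This proves (ii). \qed

\subsection{Part (c): Slow Path Loss}

Here $\theta=1$ and $1\le\alpha\le m$. Let $t$ be large and let $Q=t^{20}$. We first form a tree of axis-parallel cubes, in which the cubes on level $h$ have side $Q^h$. Start with one cube on level $t$. Divide each cube on a level $h\ge2$ into $Q^m$ cubes of side $Q^{h-1}$, and discard the first $Q/t$ layers along the first coordinate. The remaining $(1-1/t)Q^m$ cubes are its children.

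Each cube carries one link of length $1$. The receiver is the lowest corner of the cube, and the sender is one unit further along the first coordinate. On level $h$, the threshold is chosen so that the effective length is
\[
E_h=\frac{Q^{h+1/2}}{2t^2}.
\]
Both $|L|$ and $\Delta$ are at most $Q^{mt}$, so we can take $t=\Omega(\log X/\log\log X)$.

Let $i$ be on level $h$, let $g<h$, and let $j\in D_g(i)$. Because of the discarded layers,
\[
\frac{Q^h}{2t}\le d_{ij},\,d_{ji}\le\sqrt m\,Q^h .
\]
Also $\sqrt{E_hE_g}\le Q^h/(2t^2)$. On a root-to-leaf path, every term of~\eqref{E:mean} is thus at most $1/t$, which proves (i).

For (ii), put $V=Q^{h-g}$. Then
\[
|D_g(i)|=(1-1/t)^{h-g}V^m\ge V^m/4\qquad\text{and}\qquad\rho_{ij}^{-\alpha}\ge\Bigl(\frac{Q}{4mt^4V}\Bigr)^\alpha .
\]
For distinct $j,k\in D_g(i)$, the term of~\eqref{E:mean} is at most the symmetric weight $a_{jk}=(2E_g/d(r_j,r_k))^\alpha$. The receivers of $D_g(i)$ lie on a grid of spacing $Q^g$ with $V$ points per side. Hence, for every $j$,
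\[
\sum_{k\ne j}a_{jk}\le Q^{\alpha/2}\sum_{b=1}^{V}O(b^{m-1-\alpha})\le q
\]
for an integer $q=O(Q^{\alpha/2}V^{m-\alpha}\log V)$.

Partition $D_g(i)$ into $q$ classes, some possibly empty, so as to minimize the total weight of the pairs that share a class. Each link has weight at most $1$ to some class, and by minimality it has weight at most $1$ to its own class. So every class is feasible by~\eqref{E:mean}. Since $\log V=O(t\log t)$ and $\alpha\ge1$,
\[
\frac{|D_g(i)|\,\rho_{ij}^{-\alpha}}{q}=\Omega\Bigl(\frac{Q^{\alpha/2}}{t^{4\alpha}\log V}\Bigr)=\Omega\Bigl(\frac{t^{6\alpha-1}}{\log t}\Bigr),
\]
which exceeds $t^3$ for large $t$. This proves (ii), and completes the proof of Thm.~\ref{T:lower}. \qed

\end{document}
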